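\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\fa}{\mathfrak{a}}

\begin{document}
\title{\bf Boundary Feedback Control of the Linearized Complex Ginzburg-Landau Equation with Rough Coefficients: Sufficient Conditions and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the boundary stabilization of $u_t=(a_1(x)u_x)_x+a_3(x,t)u_x+a_2(x,t)u$ on an interval, with bounded measurable complex coefficients and $\Re a_1\ge c_0>0$. A smooth feedback kernel giving any prescribed exponential rate in $L^2$ and $H^1$, for all times, is shown to exist in each of three cases: $a_1$ is a function of bounded variation plus a function with an Osgood modulus of continuity; $a_1$ is real; $a_2$ and $a_3$ are uniformly Gevrey of order two in time. The first two cases need no regularity of $a_2$ and $a_3$. The Osgood condition and the order two are sharp, even jointly. For every non-Osgood modulus and every Gevrey order above two, we construct coefficients of that regularity, with $a_1$ arbitrarily close to $1$, such that no boundary input stabilizes the system. The uncontrolled end may carry a Dirichlet or a Neumann condition.
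\end{abstract}

\section{Introduction}
This paper concerns the linearized complex Ginzburg-Landau equation (LCGLE)
\begin{equation}\label{eq}
u_t=(a_1(x)u_x)_x+a_3(x,t)u_x+a_2(x,t)u,\qquad 0<x<1,\ t>0 .
\end{equation}
Throughout, the coefficients are bounded, measurable and complex valued, and $\Re a_1\ge c_0>0$. The real part of $a_1$ is the diffusion and its imaginary part is the dispersion, so a nonsmooth $a_1$ describes a layered medium. The boundary conditions are
\begin{equation}\label{bc}
u(0,t)=0,\qquad u(1,t)=p(t),
\end{equation}
and we look for a stabilizing input of the form
\begin{equation}\label{fb}
p(t)=\int_0^1k(y,t)u(y,t)\,dy .
\end{equation}

For constant $a_1$ and time independent $a_2,a_3$, such kernels were found by Aamo, Smyshlyaev and Krstic \cite{ASK} by backstepping. Jia \cite{Jia} allowed $a_2=a_2(x,t)$. His theorem assumes that $a_1$ is constant, $a_3=a_3(x)$ is $C^1$, and $a_2$ is $C^1$ and analytic in $t$, and it holds on a bounded time interval. For real equations with smooth diffusion, backstepping was later extended to Gevrey order at most two in time \cite{MK}. This is still the usual hypothesis \cite{Survey,LBW}, although it can be avoided when $a_2$ varies slowly \cite{KEK} or has the form $c_1(x)+c_2(t)$ \cite{CZZ}.

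A second route to feedback laws goes through null controllability and optimal control. Carleman estimates, which tolerate bounded potentials $a_2(x,t)$, are known for constant or smooth complex $a_1$ \cite{Fu,RZ} and for real $a_1$ of bounded variation \cite{LR}; see also \cite{FZ}. For real and merely measurable $a_1$, Alessandrini and Escauriaza \cite{AE} proved null controllability with time independent coefficients. These works do not cover a rough complex $a_1$, or a measurable $a_1$ together with time dependent lower order terms.

To state our results, call $\mu:[0,1]\to[0,\infty)$ a \emph{modulus} if it is continuous, increasing and concave, with $\mu(0)=0$. A function $f$ has modulus $\mu$ if $|f(x)-f(y)|\le\mu(|x-y|)$. The modulus is \emph{Osgood} if $\int_0^1dh/\mu(h)=\infty$. For example $h\log(e/h)$ is Osgood, while $h\log^2(e^2/h)$ and $h^\alpha$, $0<\alpha<1$, are not. A function $a(x,t)$ is \emph{Gevrey of order $\sigma$ in $t$} if, for some $R$,
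\begin{equation}\label{gev}
\|\pa_t^na\|_{L^\infty}\le R^{n+1}(n!)^\sigma,\qquad n=0,1,2,\dots
\end{equation}
Consider the following conditions.
\begin{itemize}
\item[(A)] $a_1$ is the sum of a function of bounded variation and a function with an Osgood modulus.
\item[(B)] $a_1$ is real valued.
\item[(C)] $a_2$ and $a_3$ are Gevrey of order $2$ in $t$.
\end{itemize}
Theorem \ref{main} shows that under any one of them a smooth kernel stabilizes the system at any prescribed rate, in $L^2$ and $H^1$, on the whole half-line $t\ge0$. The setting of \cite{Jia} falls under (A), with no use of analyticity. Theorem \ref{counter} shows that the three conditions cannot all be relaxed. For every non-Osgood $\mu$ and every $\sigma>2$ there is a system which no input can stabilize, in which $a_1$ has modulus $\mu$ and is close to $1$, $a_3=0$, and $a_2$ is smooth and Gevrey of order $\sigma$ in $t$. In view of (B), this obstruction is due to dispersion.

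The proof rests on a unique continuation property. For (B) we use a Carleman weight built from the Weyl function of a Krein string. For (A) we use the frequency dependent regularization of Colombini, De Giorgi and Spagnolo \cite{CDS}; the Osgood condition plays a similar role in backward uniqueness \cite{DP}. Case (C) is an argument of Holmgren type. The kernel is then obtained from a Gramian, in the tradition of \cite{Sl,Ko}. The counterexample follows the scheme of Pli\'s \cite{Pl} and Meshkov \cite{Me}, in which a solution is handed over to higher and higher frequencies. What makes this possible in one space dimension is that dispersion damps positive and negative time frequencies at different spatial rates.

Section \ref{secD} treats the Dirichlet problem. We prove unique continuation in Subsection \ref{ssUC}, construct the kernel in Subsection \ref{ssK}, and convert the controlled system in Subsection \ref{ssC}. Stability is proved in Subsection \ref{ssS} and sharpness in Subsection \ref{ssX}. Section \ref{secN} treats the Neumann problem, and Section \ref{secR} contains some remarks.

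\section{Dirichlet Boundary Value Problem}\label{secD}
We keep the equation in complex form; the two real kernels of \cite{Jia} correspond to $\Re k$ and $-\Im k$. The norm and inner product of $L^2=L^2(0,1)$ are $\|\cdot\|$ and $\la f,g\ra=\int f\bar g$. Put $\rho=1/a_1$, $Lf=(a_1f')'$, and
\begin{gather*}
D=\{f\in H^1: a_1f'\in H^1,\ f(0)=0\},\qquad D_0=\{f\in D:f(1)=0\},\\
W=\{f\in H^1:a_1f'\in C[0,1]\},
\end{gather*}
with their natural norms. The embedding $D\subset H^1$ is compact. A \emph{solution} on $[s,s']$ is a function in $C([s,s'];L^2)$ which lies in $H^1(t,s';L^2)\cap L^2(t,s';D)$ for each $t>s$ and satisfies the equation and the boundary conditions for almost every time. The form
\[
\fa_t(f,w)=\int_0^1(-a_1f'\bar w'+a_3f'\bar w+a_2f\bar w)\,dx
\]
satisfies, with a constant $A\ge1$ depending only on $c_0$ and the bounds of $a_2,a_3$,
\begin{equation}\label{gard}
2\Re\fa_t(w,w)\le-c_0\|w'\|^2+2A\|w\|^2 .
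\end{equation}
We first record the linear theory that we need.

\begin{lemma}\label{wp}
Let $B(t):W\to L^2$ be strongly measurable with norm at most $M$, and let $f\in L^\infty(0,T;L^2)$ have norm $F$. For $v_0\in L^2$ the problem
\[
v_t=Lv+B(t)v+f,\qquad v(0,t)=v(1,t)=0,\qquad v(\cdot,0)=v_0
\]
has a unique solution on $[0,T]$. With $C=C(a_1,M,T)$,
\begin{align}
\|v(t)\|+t^{1/2}\|v(t)\|_{H^1}&\le C(\|v_0\|+F),\label{wp1}\\
\|v(t)\|_{H^1}&\le C(\|v_0\|_{H^1}+F)&&\text{if }v_0\in H_0^1,\label{wp2}\\
\|v\|_{H^1(0,T;L^2)}+\|v\|_{L^2(0,T;D)}&\le C(\|v_0\|_D+F)&&\text{if }v_0\in D_0.\label{wp3}
\end{align}
\end{lemma}

\begin{proof}
The operator $-L$ on $D_0$ comes from a coercive form. Hence $L$ generates a bounded analytic semigroup $S(t)$ and has maximal $L^2$ regularity. The domain of $(-L)^{1/2}$ is $H_0^1$ by \cite{AT}. On $D_0$ we have $\|g\|_{H^1}^2\le C\|g\|\|Lg\|$ and $\|g\|_W^2\le C\|g\|_{H^1}\|Lg\|$. It follows that $S(t)$ is bounded on $H^1_0$, that $\|S(t)v_0\|_{H^1}\le Ct^{-1/2}\|v_0\|$, and that $\|S(t)v_0\|_W$ is at most
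\[
Ct^{-3/4}\|v_0\|,\qquad Ct^{-1/4}\|v_0\|_{H^1},\qquad C\|v_0\|_D
\]
in the three cases. Duhamel's formula is therefore a Volterra equation in $W$ with the integrable singularity $(t-t')^{-3/4}$. Successive approximation gives a unique solution in $L^1(0,T;W)$, which obeys the same bounds with $CF$ added. Inserting them in Duhamel's formula and using maximal regularity gives the stated regularity and (\ref{wp1})--(\ref{wp3}). Any solution satisfies Duhamel's formula from each positive initial time. Letting that time tend to $0$ and using (\ref{wp1}) proves uniqueness.
\end{proof}

For a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, let
\begin{equation}\label{lift}
\psi(x)=\int_0^x\rho\chi\Big/\int_0^1\rho\chi .
\end{equation}
Then $\psi\in D$ and $\psi(1)=1$. Since $|\rho|\le C\Re\rho$, we have $|\psi|\le C$, so $\|\psi\|$ is as small as we wish if $\chi$ is supported near $1$. For a given smooth input $p$, the substitution $u=v+p\psi$ reduces (\ref{eq})--(\ref{bc}) to Lemma \ref{wp}.

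\subsection{Unique Continuation for the Adjoint System}\label{ssUC}
The adjoint equation, for the bilinear pairing $\int uz$, is
\begin{equation}\label{adj}
-z_t=q_x+a_2z,\qquad q=a_1z_x-a_3z .
\end{equation}
We call $z\in L^2_{loc}(I;H^1)$ \emph{hidden} on the open time interval $I$ if $z(1,t)=0$ and
\begin{equation}\label{hid}
\iint(z\xi_t+q\xi_x-a_2z\xi)\,dx\,dt=0\qquad\text{for all }\xi\in C_c^\infty((0,1]\times I).
\end{equation}
This says that $z$ and $q$, extended by zero to $x>1$, still solve (\ref{adj}). After a Fourier transform in $t$, hidden solutions are excluded by the following estimate.

\begin{lemma}\label{carl}
Assume (A) or (B) on an interval with left end $0$. There are $\ell_0>0$, $C>0$ and increasing Lipschitz functions $\phi_n$ on $[0,\ell_0]$, with $\operatorname{ess\,inf}\phi_n'\to\infty$, such that the following holds for all $n\ge1$ and $\omega\in\R$. If $Z,Q\in H_0^1(0,\ell_0)$ and
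\begin{equation}\label{ode}
Z'=\rho Q+F_1,\qquad Q'=i\omega Z+F_2,
\end{equation}
then
\begin{equation}\label{ce}
\sup_{[0,\ell_0]}e^{-\phi_n}|Z|\le C\int_0^{\ell_0}e^{-\phi_n}(|F_1|+|F_2|)\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Write $r=|\omega|^{1/2}$, $\phi=\phi_n$ and $F=e^{-\phi}(|F_1|+|F_2|)$. For bounded $r$, Gronwall's inequality gives (\ref{ce}) for every increasing $\phi$. So we may assume $r\ge r_0\ge1$, with $r_0$ independent of $n$.

We use an elementary fact. Let $y'=dy+f$ and $y(0)=y(\ell_0)=0$. Suppose that $\Re d\le0$ on $(0,x_1)$ and $\Re d\ge0$ on $(x_1,\ell_0)$ for some $x_1\in[0,\ell_0]$. Then
\begin{equation}\label{scal}
\sup|y|+\int|\Re d||y|\le2\int|f| .
\end{equation}
Indeed $\big||y|'-(\Re d)|y|\big|\le|f|$, and we integrate from each end towards $x_1$.

\emph{Case (B).} Put $\rho=1$ for $x<0$. For $\zeta\in\C\setminus(-\infty,0]$, let $f'=\rho g$ and $g'=\zeta f$, with $f=e^{\sqrt\zeta x}$ for $x\le0$. Then
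\begin{equation}\label{weyl}
g(x)\overline{f(x)}=\zeta\int_{-\infty}^x|f|^2+\int_{-\infty}^x\rho|g|^2\ne0 .
\end{equation}
So $m=g/f$ is well defined, and $m'=\zeta-\rho m^2$. For fixed $x$, the function $m$ is holomorphic in $\zeta$. By (\ref{weyl}) it is positive for $\zeta>0$ and preserves the upper half-plane. Every such function has the form
\[
m=\alpha_0+\alpha_1\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+\tau}\,d\nu(\tau)
\]
with $\alpha_0,\alpha_1\ge0$ and a positive measure $\nu$ \cite[Chapter 6]{SSV}. Consequently
\begin{equation}\label{mono}
\Re m(x,i\omega)=\alpha_0+\int\frac{\omega^2}{\omega^2+\tau^2}\,d\nu(\tau)\quad\text{is a nondecreasing function of }|\omega| .
\end{equation}

Now let $\zeta=i\omega$. The function $N=r|f|+|g|$ satisfies $|N'|\le CrN$, so (\ref{weyl}) gives
\[
r|f(x)||g(x)|\ge cr\int_{x-1/r}^xN^2\ge c'N(x)^2 .
\]
Thus $r|f|$, $|g|$ and $N$ are comparable. Taking real parts in (\ref{weyl}), we get
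\[
cr\le\Re m\le|m|\le Cr,
\]
with constants depending only on the bounds of $\rho$.

Choose $\phi_n'(x)=\rho(x)\Re m(x,in)\ge c\sqrt n$. With $m=m(x,i\omega)$ and $y=e^{-\phi}(Q-mZ)$, the system (\ref{ode}) becomes
\begin{align*}
y'&=-(\rho m+\phi')y+e^{-\phi}(F_2-mF_1),\\
(e^{-\phi}Z)'&=(\rho m-\phi')e^{-\phi}Z+\rho y+e^{-\phi}F_1 .
\end{align*}
By (\ref{scal}), the first equation gives $\int|y|\le C\int F$. By (\ref{mono}), $\Re(\rho m-\phi')$ does not change sign in $x$. So (\ref{scal}) applies to the second equation too, and (\ref{ce}) follows.

\emph{Case (A).} Write $a_1=a^b+a^o$, where $a^b$ is right continuous and of bounded variation, and $a^o$ has the Osgood modulus $\mu$. Let $v(x)$ be the variation of $a^b$ on $[0,x]$. Let $\mathcal K$ be the closed disc of radius $c_0/2$ about $a^b(0)+a^o(0)$. The constants below depend only on $\mathcal K$.

Let $0<\eta\le\min(1,c_0/4)$, to be fixed later. Take $\ell_0$ with $v(\ell_0)\le\eta$ and $\mu(\ell_0)\le c_0/4$, and continue $a^b,a^o,v$ as constants for $x>\ell_0$. Let $a^b_r(x)$ and $a^o_r(x)$ be the averages over $[x,x+1/r]$, and let $a_r=a_r^b+a_r^o$. The functions $a_1$, $a_r$ and $a^b+a^o_r$ take values in $\mathcal K$. With $\beta(x)=r(v(x+1/r)-v(x))$ and $E(r)=r\mu(1/r)$,
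\begin{equation}\label{moll}
r|a^b-a^b_r|,\ |(a^b_r)'|\le\beta,\qquad r|a^o-a^o_r|,\ |(a^o_r)'|\le E(r),\qquad\int_0^{\ell_0}\beta\le\eta .
\end{equation}
The function $\Gamma(a)=r^{-1}\Re(\sqrt{i\omega}/\sqrt a)$ depends on $\omega$ only through its sign, and is smooth and positive on $\mathcal K$. Put
\[
m=\sqrt{i\omega}\sqrt{a_r},\qquad y_\pm=e^{-\phi}(Z\pm Q/m),\qquad\gamma=\Gamma(a^b+a_r^o).
\]
From (\ref{ode}),
\[
\Big(Z\pm\frac Qm\Big)'=\pm\frac{i\omega}m\Big(Z\pm\frac Qm\Big)+\Big(\frac1{a_1}-\frac1{a_r}\Big)Q\mp\frac{m'}{m^2}Q+F_1\pm\frac{F_2}m .
\]
Here $\Re(i\omega/m)=r\Gamma(a_r)=r\gamma+O(\beta)$. By (\ref{moll}) we can therefore write $y_\pm'=d_\pm y_\pm+f_\pm$, where
\begin{equation}\label{diag}
\Re d_\pm=\pm r\gamma-\phi',\qquad|f_\pm|\le C(\beta+E(r))(|y_+|+|y_-|)+CF .
\end{equation}

We now choose the weight. For both signs of $\omega$, let $C_1$ be a Lipschitz constant of $\log\Gamma$ on $\mathcal K$ and let $C_2\ge1+C_1+\max_{\mathcal K}|\log\Gamma|$. Define
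\[
\phi_n'=\kappa e^{-C_1v},\qquad\kappa'=-(C_1+1)e^{C_2}\kappa E(\kappa),\qquad\kappa(\ell_0)=n .
\]
Since $\int^\infty d\kappa/(\kappa E(\kappa))=\int_0dh/\mu(h)=\infty$, the decreasing function $\kappa$ exists on all of $[0,\ell_0]$. Moreover $\phi_n'\ge ne^{-C_1}$. Consider
\[
G=\log(r\gamma/\phi')=\log(r/\kappa)+\log\gamma+C_1v .
\]
Where $\log(r/\kappa)\le-C_2$ we have $G\le-1$, and where $\log(r/\kappa)\ge C_2$ we have $G\ge1$. On the interval in between, $E(\kappa)\ge e^{-C_2}E(r)$, because $E(r)$ is nondecreasing and $E(r)/r$ is nonincreasing. Hence, for $x<x'$ in that interval,
\[
G(x')-G(x)\ge(C_1+1)E(r)(x'-x)-C_1E(r)(x'-x)=E(r)(x'-x).
\]
So $\Re d_+=r\gamma(1-e^{-G})$ can change sign only from negative to positive. Also $|\Re d_+|\ge cr\eta$ outside the set $\{|G|<\eta\}$, which has measure at most $2\eta/E(r)$. Clearly $\Re d_-\le-cr$.

Let $\mathcal N$ be the sum of the left sides of (\ref{scal}) for $y_+$ and $y_-$. These facts, together with (\ref{scal}), (\ref{moll}) and (\ref{diag}), give
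\[
\mathcal N\le C\int F+C\Big(\eta+\frac{\mu(1/r)}\eta\Big)\mathcal N .
\]
Fix $\eta$ small and then $r_0$ large. The last term is absorbed, and (\ref{ce}) follows from $2e^{-\phi}Z=y_++y_-$.
\end{proof}

\begin{lemma}\label{uc}
Let the coefficients be defined for all $t\in\R$ and satisfy (A), (B) or (C). If $z$ is hidden on $\R$ and $\int_t^{t+1}\|z\|_{H^1}^2\le Ce^{2K|t|}$ for some $C,K>0$, then $z=0$.
\end{lemma}

\begin{proof}
Divide $z$ by $\cosh2Kt$. This adds $2K\tanh2Kt$ to $a_2$, which preserves each hypothesis. So we may assume that $z,q\in L^2((0,1)\times\R)$. Replace $(x,t,q)$ by $(1-x,-t,-q)$. Then
\[
z_x=\rho q+b_1z,\qquad q_x=z_t+b_2z\qquad\text{for }x<1,
\]
and $z=q=0$ for $x<0$. Here $b_1,b_2$ are bounded, and Gevrey of order $2$ in $t$ in case (C). It suffices to show that if $z$ vanishes for $x<x_0$, where $0\le x_0<1$, then it vanishes somewhat beyond $x_0$. We translate $x_0$ to $0$. For almost every $\omega$, the Fourier transforms $Z,Q$ of $z,q$ in $t$ are $H^1$ functions of $x$ which vanish at $0$ and solve (\ref{ode}) with $F_i=\widehat{b_iz}$.

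In cases (A) and (B), let $\ell\le\ell_0$ and take a smooth $\chi(x)$ equal to $1$ for $x\le2\ell/3$ and to $0$ for $x\ge\ell$. Apply Lemma \ref{carl} to $(\chi Z,\chi Q)$. The Cauchy-Schwarz inequality and Plancherel's theorem give, in the norm of $L^2(dx\,dt)$,
\[
\|e^{-\phi_n}\chi z\|\le C\ell\|e^{-\phi_n}\chi z\|+C\ell\big\|e^{-\phi_n}\chi'(|z|+|q|)\big\|,
\]
with $C$ independent of $\ell$ and $n$. Fix $\ell$ with $C\ell\le1/2$. The norm of $z$ on $\{x<\ell/3\}$ is then at most $C'e^{\phi_n(\ell/3)-\phi_n(2\ell/3)}$, which tends to $0$.

In case (C), let $b=b_i(x,\cdot)$ and let $\Pi_j$ be the Fourier projection onto $j\le\omega<j+1$. Any bounded operator $X=\Pi_jX\Pi_l$ satisfies $\|[\pa_t,X]\|\ge(|j-l|-1)\|X\|$. For $|j-l|\ge2$, iteration gives
\[
\|\Pi_jb\Pi_l\|\le R^{n+1}(n!)^2(|j-l|-1)^{-n}.
\]
Optimizing in $n$, we find $\tau_0>0$ with $\|\Pi_jb\Pi_l\|\le Ce^{-2\tau_0|j-l|^{1/2}}$ for all $j,l$. Put $r=(1+|\omega|)^{1/2}$. Since $|r(\omega)-r(\omega')|\le|\omega-\omega'|^{1/2}$, Schur's test shows that multiplication by $b$ is bounded for the norm $\|e^{-\tau r}\hat f\|_{L^2(d\omega)}$, uniformly in $x$ and in $0\le\tau\le\tau_0$.

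By (\ref{ode}), $N=|Z|+|Q|/r$ satisfies $N'\le C_0rN+|F_1|+|F_2|$. Hence $Y(x)=\|e^{-C_0rx}Z(x,\cdot)\|_{L^2(d\omega)}$ satisfies $Y(x)\le C\int_0^xY$ as long as $C_0x\le\tau_0$. So $Y=0$ there.
\end{proof}

\subsection{The Existence of the Kernel}\label{ssK}
In this subsection and the next we assume (A), (B) or (C). Fix an orthonormal basis $(e_j)$ of $L^2$ contained in the dense subspace $D_0$. By the compactness of $H^1_0\subset L^2$ there is $J\ge1$ such that
\begin{equation}\label{modes}
\|w\|^2\le\sum_{j\le J}|\la w,e_j\ra|^2+\frac{c_0}{8A}\|w'\|^2,\qquad w\in H_0^1 .
\end{equation}
Set $\ep=1/(16J)$. We first steer $e_1,\dots,e_J$ close to zero, uniformly in the initial time.

\begin{lemma}\label{steer}
There are $T\ge4$ and a finite set $\mathcal P\subset C_c^\infty(0,T)$ with the following property. For each $s\ge0$ and $j\le J$ there is $p\in\mathcal P$ such that the solution with $u(s)=e_j$ and input $p(t-s)$ satisfies $\|u(s+T)\|<\ep$.
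\end{lemma}

\begin{proof}
Let $\mathcal A_T$ be the set of pairs $(a_2,a_3)$ on $(0,1)\times(0,T)$ which obey the same $L^\infty$ bounds as the given pair, and in case (C) the same bounds (\ref{gev}). It is weak-$*$ compact. For a pair in $\mathcal A_T$ and $z(T)\in L^2$, equation (\ref{adj}) has a unique variational solution $z\in L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$. By (\ref{gard}),
\begin{equation}\label{en}
-\frac d{dt}\|z\|^2+c_0\|z_x\|^2\le2A\|z\|^2 .
\end{equation}

We claim that for some $T\ge4$ all such solutions that are hidden on $(0,T)$ satisfy
\begin{equation}\label{claim}
\|z(0)\|\le\tfrac\ep2\|z(T)\| .
\end{equation}
Otherwise there are $T_n\to\infty$, pairs in $\mathcal A_{T_n}$, and hidden solutions $z_n$ with $\|z_n(T_n)\|=1$ and $\|z_n(0)\|>\ep/2$. By (\ref{en}), $\|z_n\|\le e^{AT_n}$ and $\|z_n(T_n/2)\|\ge\frac\ep2e^{-AT_n/2}$. Let $t_n$ maximize $e^{-8A|t-T_n/2|}\|z_n(t)\|$. The two bounds give $|t_n-T_n/2|\le T_n/4$ for large $n$. The functions $\tilde z_n(t)=z_n(t_n+t)/\|z_n(t_n)\|$ are thus defined for $|t|\le T_n/4$, and
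\[
\|\tilde z_n(t)\|\le e^{8A|t|},\qquad\|\tilde z_n(t)\|\ge e^{-At}\quad(t\ge0).
\]
By (\ref{en}) and the Aubin-Lions lemma, a subsequence converges weakly in $L^2_{loc}(\R;H_0^1)$ and strongly in $L^2_{loc}(\R;L^2)$. We may assume that the translated coefficients converge weak-$*$ on bounded intervals. Then (\ref{hid}) passes to the limit. The limit is a nonzero hidden solution on $\R$ of exponential growth, contrary to Lemma \ref{uc}. This proves (\ref{claim}).

Fix this $T$, a pair in $\mathcal A_T$ and $j$. If $u$ has input $p\in C_c^\infty(0,T)$ and $\xi=p(t)\psi(x)$, differentiating $\int(u-\xi)z\,dx$ gives
\[
\int u(T)z(T)\,dx-\int u(0)z(0)\,dx=-\iint(z\xi_t+q\xi_x-a_2z\xi)\,dx\,dt .
\]
Suppose that $z(T)$ annihilates the space of states reachable from $0$ by such inputs. Then the right side vanishes for every $p$. A general test function in (\ref{hid}) differs from $\xi(1,t)\psi(x)$ by a function with values in $H_0^1$, so $z$ is hidden. By (\ref{claim}) and the Hahn-Banach theorem, the state reached from $e_j$ with zero input lies within distance $\ep/2$ of the reachable space. So some input $p$ gives $\|u(T)\|<\ep$.

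For this $p$ and $u(0)=e_j$, let the pair vary in $\mathcal A_T$. By (\ref{wp2}), (\ref{wp3}) and the Aubin-Lions lemma, the solutions form a precompact set in $L^2(0,T;H^1)\cap C([0,T];L^2)$. By uniqueness, $u(T)$ depends continuously on the pair in the weak-$*$ topology. Hence the same $p$ works in a neighborhood of the original pair. Finitely many such neighborhoods cover $\mathcal A_T$.
\end{proof}

By (\ref{wp2}) and (\ref{wp3}), the trajectories of Lemma \ref{steer} are bounded in $H^1(L^2)\cap L^2(D)\cap L^\infty(H^1)$, uniformly in $s$ and $j$. Fix $0<h\le1$ so that all of them satisfy $\|u(t)-u(t')\|\le\ep/2$ for $|t-t'|\le2h$. Next we replace them by smooth approximate trajectories.

\begin{lemma}\label{smooth}
For each $\delta>0$ there are a space $\mathcal E=\operatorname{span}\{x,\sin\pi x,\dots,\sin n\pi x\}$ and a constant $M_\delta$ with the following property. For each trajectory $u$ of Lemma \ref{steer} there is $\varphi\in C^\infty([s,s+T];\mathcal E)$ with $\|\varphi-u\|\le\ep/2$, $\|\varphi_t\|\le M_\delta$ and
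\begin{equation}\label{res}
|\la\varphi_t,w\ra-\fa_t(\varphi,w)|\le\varrho(t)\|w'\|\quad(w\in H_0^1),\qquad\int_s^{s+T}\varrho^2\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $P_n$ be the projection onto the first $n$ sines. Put $\tilde u=u-u(1,t)x$ and $\varphi^0=u-(I-P_n)\tilde u$, which takes values in $\mathcal E$. Then
\[
\la\varphi^0_t,w\ra-\fa_t(\varphi^0,w)=-\la\tilde u_t,(I-P_n)w\ra+\fa_t((I-P_n)\tilde u,w).
\]
We have $\|(I-P_n)w\|\le\|w'\|/n$. Since $D\subset H^1$ is compact, also $\|(I-P_n)\tilde u\|_{H^1}\le o(1)\|u\|_D$ as $n\to\infty$. So for one large $n$, and for all $s$ and $j$, we have $\|\varphi^0-u\|\le\ep/4$ and $\varphi^0$ satisfies (\ref{res}) with $\delta/4$. The numbers $\la u_t,\sin l\pi x\ra=\fa_t(u,\sin l\pi x)$, $l\le n$, are uniformly bounded, so $\varphi^0$ is uniformly Lipschitz in $t$. Extend $\varphi^0$ as a constant beyond each end of the time interval and mollify in $t$. The mollifications keep the Lipschitz bound and converge in $H^1(s,s+T;\mathcal E)$. A sufficiently fine one serves as $\varphi$.
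\end{proof}

For integers $m\ge0$, let $\varphi_{jm}$ and $\varrho_{jm}$ correspond to $e_j$ and $s=mh$, and extend them by zero outside $[mh,mh+T]$. Take $\vartheta\in C_c^\infty(0,2h)$ with $\vartheta\ge0$ and $\sum_{m\in\mathbb Z}\vartheta(t-mh)=1$. Put
\[
\theta_m(t)=\int_{-\infty}^{t-mh}\big(\vartheta(\tau)-\vartheta(\tau-T+2h)\big)\,d\tau .
\]
Then $0\le\theta_m\le1$, and $\theta_m$ has compact support in $(mh,mh+T)$. Define
\begin{align}
\mathcal R(t)w&=4A\sum_{j,m}\theta_m(t)\la w,\varphi_{jm}(t)\ra\varphi_{jm}(t),\label{R}\\
g(t)&=4A\sum_{j,m}\theta_m(t)\overline{\varphi_{jm}(1,t)}\,\varphi_{jm}(t),\notag\\
k(\cdot,t)&=\overline{(I+\mathcal R(t))^{-1}g(t)} .\label{k}
\end{align}
At each time at most $J(T/h+1)$ terms are nonzero. The operator $\mathcal R(t)$ is self-adjoint and nonnegative, with range in $\mathcal E$. Hence $k\in C^\infty([0,\infty);\mathcal E)$, and $k$ and $k_t$ are bounded in $\mathcal E$.

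\subsection{Conversion of the Controlled System}\label{ssC}
The transformation $u=(I+\mathcal R)w$ takes the place of the Volterra transformation used in backstepping.

\begin{lemma}\label{conv}
Let $k$ be given by (\ref{k}), with $\delta$ sufficiently small.

1. For $s\ge0$ and $u(s)\in L^2$, the system (\ref{eq})--(\ref{fb}) has a unique solution on $[s,\infty)$. For $s<t\le s+1$,
\[
\|u(t)\|+(t-s)^{1/2}\|u(t)\|_{H^1}\le C\|u(s)\| .
\]
If $u(s)\in H^1$ satisfies the boundary conditions, then also $\|u(t)\|_{H^1}\le C\|u(s)\|_{H^1}$ for these $t$.

2. Every solution satisfies $\|u(t)\|\le Ce^{t-s}\|u(s)\|$ for $t\ge s\ge1$.

The constant $C$ does not depend on $s$.
\end{lemma}

\begin{proof}
\emph{Part 1.} Choose $\psi$ in (\ref{lift}) with $\|\psi\|\sup_t\|k(\cdot,t)\|\le1/2$. Put $N(t)u=\psi\int ku$ and $v=(I-N)u$. The inverse is $u=v+\psi\int kv\big/(1-\int k\psi)$. Both maps are uniformly bounded on $L^2$, $H^1$, $W$ and $D$. The feedback law is equivalent to $v(1,t)=0$, and (\ref{eq}) is equivalent to
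\[
v_t=Lv+(L\psi)\int ku-\psi\int kLu+(I-N)(a_3u_x+a_2u)-N'u .
\]
Since $\int kLu=[ka_1u_x]_0^1-\int k_xa_1u_x$, every term after $Lv$ is bounded in $L^2$ by $C\|v\|_W$. Lemma \ref{wp} now applies.

\emph{Part 2.} Let $w=(I+\mathcal R)^{-1}u$. By (\ref{R}) and (\ref{k}),
\[
(\mathcal Rw)(1)=\la w,g\ra=\int ku=u(1,t).
\]
Thus $w=u-\mathcal Rw\in H_0^1$. The function $V=\la(I+\mathcal R)^{-1}u,u\ra$ satisfies $\|w\|^2\le V\le\|u\|^2\le CV$, and
\[
V'=2\Re\la u_t,w\ra-\la\mathcal R'w,w\ra=2\Re\fa_t(w+\mathcal Rw,w)-\la\mathcal R'w,w\ra .
\]
Substituting (\ref{R}), we obtain
\begin{equation}\label{V}
\begin{split}
V'={}&2\Re\fa_t(w,w)-4A\sum_{j,m}\theta_m'|\la w,\varphi_{jm}\ra|^2\\
&+8A\,\Re\sum_{j,m}\theta_m\la w,\varphi_{jm}\ra\big(\fa_t(\varphi_{jm},w)-\la\pa_t\varphi_{jm},w\ra\big).
\end{split}
\end{equation}
Where $\theta_m'>0$ we have $\|\varphi_{jm}-e_j\|\le\ep$, and where $\theta_m'<0$ we have $\|\varphi_{jm}\|\le2\ep$. For $t\ge1$ the positive parts of the $\theta_m'$ add up to $1$, and the negative parts add up to at most $1$. With (\ref{modes}) this gives
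\[
\sum_{j,m}\theta_m'|\la w,\varphi_{jm}\ra|^2\ge\sum_{j\le J}|\la w,e_j\ra|^2-8J\ep\|w\|^2\ge\frac12\|w\|^2-\frac{c_0}{8A}\|w'\|^2 .
\]
By (\ref{gard}), the first line of (\ref{V}) is at most $-\frac{c_0}2\|w'\|^2$. By (\ref{res}), the second line is at most $C_1\|w\|\|w'\|\sum\varrho_{jm}$. Hence
\[
V'\le C_2\Big(\sum_{j,m}\varrho_{jm}^2\Big)V .
\]
The constants $C_1,C_2$ do not depend on $\delta$, since neither the bound on $\|\varphi_{jm}\|$ nor the number of nonzero terms does. The integral of $C_2\sum\varrho_{jm}^2$ over any unit interval is at most $C_2J((T+1)/h+1)\delta$. Fix $\delta$ so that this is at most $1$. Then $V(t)\le e^{t-s+1}V(s)$.
\end{proof}

\subsection{Stability of the Controlled System}\label{ssS}
\begin{theorem}\label{main}
Let $a_1,a_2,a_3$ be bounded and measurable with $\Re a_1\ge c_0>0$, and assume one of (A), (B), (C). For every $\lambda>0$ there are a constant $C$ and a kernel $k\in C^\infty([0,1]\times[0,\infty))$, bounded together with its first derivatives, with the following property. For every $s\ge0$ and $u(s)\in L^2$, the system (\ref{eq})--(\ref{fb}) has a unique solution on $[s,\infty)$, and for all $t>s$
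\begin{equation}\label{dec1}
\|u(t)\|+\min(1,t-s)^{1/2}\|u(t)\|_{H^1}\le Ce^{-\lambda(t-s)}\|u(s)\| .
\end{equation}
If $u(s)\in H^1$ satisfies the boundary conditions (\ref{bc})--(\ref{fb}), then also
\begin{equation}\label{dec2}
\|u(t)\|_{H^1}\le Ce^{-\lambda(t-s)}\|u(s)\|_{H^1} .
\end{equation}
\end{theorem}

\begin{proof}
Construct $k$ for the coefficients $a_1$, $a_2+\lambda+1$, $a_3$, which satisfy the same hypothesis. A function $u$ solves (\ref{eq})--(\ref{fb}) exactly when $e^{(\lambda+1)t}u$ solves this shifted system with the same kernel. Part 1 of Lemma \ref{conv} gives existence, uniqueness, and both estimates for $t\le s+1$. Part 2 then gives $\|u(t)\|\le Ce^{-\lambda(t-s)}\|u(s)\|$ for all $t\ge s$. For $t\ge s+1$, part 1 also gives $\|u(t)\|_{H^1}\le C\|u(t-1)\|$, which completes the proof.
\end{proof}

\subsection{Sharpness of the Conditions}\label{ssX}
\begin{theorem}\label{counter}
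Let $\mu$ be a modulus which is not Osgood, let $\sigma>2$, and let $\eta>0$. There are coefficients such that
\begin{itemize}
\item $a_1$ has modulus $\mu$, $|a_1|=1$, $\Re a_1\ge1/2$ and $|a_1-1|\le\eta$;
\item $a_3=0$, and $a_2\in C^\infty([0,1]\times\R)$ is $2\pi$-periodic and Gevrey of order $\sigma$ in $t$;
\end{itemize}
and there is a nonzero $z_0\in L^2$ such that every solution of (\ref{eq})--(\ref{bc}), whatever the input $p$, satisfies
\[
\|u(t)\|\ge e^t\Big|\int_0^1u(x,0)z_0(x)\,dx\Big|,\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
We construct a nonzero time periodic solution of
\begin{equation}\label{zeq}
z_t+Lz+a_0z=0,\qquad z(0,t)=0,
\end{equation}
which vanishes near $x=1$.

\emph{Step 1: the coefficient $a_1$.} Let $\alpha=\frac12-\frac1\sigma\in(0,\frac12)$. Starting from a large integer $r_0$, define
\[
\ell_j=r_j^{-\alpha},\qquad\delta_j=\mu(\ell_j),\qquad r_{j+1}=r_j+\lfloor\delta_jr_j/16\rfloor .
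\]
Since $\mu$ is concave and not Osgood, $\mu(h)/h\to\infty$ as $h\to0$. So, for large $r_0$, we have $\ell_j\le\delta_j\le\min(\eta,1/2)$ and $r_{j+1}-r_j\ge\delta_jr_j/32$. In particular $r_j\to\infty$. Moreover
\[
\sum_j\ell_j\le32\sum_j\frac{\ell_j}{\delta_j}\,\frac{r_{j+1}-r_j}{r_j}\le C\int_{r_0}^\infty\frac{r^{-\alpha}}{\mu(r^{-\alpha})}\frac{dr}r=\frac C\alpha\int_0^{\ell_0}\frac{dh}{\mu(h)}<\frac14
\]
for large $r_0$. Put $x_0=1/2$, $x_{j+1}=x_j+\ell_j$, $I_j=[x_j,x_{j+1}]$ and $I_{-1}=[0,1/2]$. Then $x_j\to x_*<3/4$.

Fix $\Theta\in C_c^\infty(1/4,3/4)$ with $0\le\Theta\le1$ and $\Theta=1$ on $[3/8,5/8]$. Let
\[
a_1=e^{i\theta},\qquad\theta(x)=(-1)^j\delta_j\,\Theta\big((x-x_j)/\ell_j\big)\quad\text{on }I_j,\ j\ge0,
\]
and $\theta=0$ elsewhere. On $I_j$, concavity gives $|\theta(x)-\theta(y)|\le C\delta_j|x-y|/\ell_j\le C\mu(|x-y|)$, with $C$ depending only on $\Theta$. Since $\theta$ vanishes at the ends of each $I_j$, the function $a_1$ has modulus $2C\mu$. Carrying out the construction with $\mu/(2C)$ in place of $\mu$ gives the modulus $\mu$.

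\emph{Step 2: the modes.} Let $\omega_j=(-1)^jr_j^2$ and $\nu_j=\sqrt{i\omega_j}\,e^{-i\theta/2}$. Then $|\nu_j|=r_j$ and
\[
\Re\nu_j=r_j\cos\big(\pi/4-(-1)^j\theta/2\big)\ge r_j/2 .
\]
A function $f_j$ with $f_j'/f_j=-\nu_j(1+\xi_j)$ solves $Lf_j=i\omega_jf_j$ provided that
\[
\xi_j'=\nu_j(2\xi_j+\xi_j^2)-\tfrac i2\theta'(1+\xi_j).
\]
Solve this equation to the left from $\xi_j(x_{j+1})=0$. While $|\xi_j|\le1/2$ we have $|\xi_j|'\ge\frac12r_j|\xi_j|-|\theta'|$. For large $r_0$ the integral of $|\theta'|$ over $I_{j-1}\cup I_j$ is at most $1/4$. So $\xi_j$ exists on $I_{j-1}\cup I_j$, and there
\begin{equation}\label{ric}
|\xi_j|\le1/4,\qquad r_j\int|\xi_j|\le1 .
\end{equation}
This defines $f_j$ on $I_{j-1}\cup I_j$, without zeros, up to a constant factor. We take $f_0(x_0)=1$, and require $|f_{j+1}|=|f_j|$ at the midpoint of $I_j$.

On $I_j$ the dispersion favors the higher frequency $\omega_{j+1}$:
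\[
\Re\nu_j-\Re\nu_{j+1}\ge\sqrt2\,r_j\sin(|\theta|/2)-(r_{j+1}-r_j)\ge\tfrac12r_j|\theta|-\tfrac1{16}r_j\delta_j .
\]
Integrate this from the midpoint and use (\ref{ric}). With $P_j=r_j^{2/\sigma}/32\le r_j\delta_j\ell_j/32$ we obtain
\begin{equation}\label{ratio}
\begin{aligned}
|f_{j+1}/f_j|&\le e^{2-P_j}&&\text{on the first quarter of }I_j,\\
|f_j/f_{j+1}|&\le e^{2-P_j}&&\text{on the last quarter of }I_j .
\end{aligned}
\end{equation}
In the same way $|f_{j+1}|\le e^2|f_j|$ on the first half of $I_j$. Also $|f_j(x')|\le e^{1-r_j(x'-x)/2}|f_j(x)|$ for $x<x'$. So the moduli at successive midpoints decrease, and
\begin{equation}\label{small}
|f_j|+|f_{j+1}|\le C\exp(-r_j^{1-\alpha}/4)\qquad\text{on }I_j,\ j\ge1 .
\end{equation}

\emph{Step 3: the solution.} On $I_j$, $j\ge0$, put
\[
z=\chi_j^-f_je^{-i\omega_jt}+\chi_j^+f_{j+1}e^{-i\omega_{j+1}t}.
\]
Here $\chi_j^+$ rises from $0$ to $1$ inside the first quarter of $I_j$, and $\chi_j^-$ falls from $1$ to $0$ inside the last quarter. Both are rescalings of fixed smooth functions. On $I_{-1}$ put $z=\tilde f_0e^{-i\omega_0t}$, where $\tilde f_0$ is smooth and complex valued, has no zero in $(0,1/2]$, equals $f_0$ near $1/2$, and equals $x$ near $0$. For $x\ge x_*$ put $z=0$. By (\ref{ric}) and (\ref{small}), the functions $z$, $z_t$, $a_1z_x$ and $Lz$ tend to zero as $x\to x_*$. So they are continuous on $[0,1]\times\R$.

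\emph{Step 4: the potential.} On the middle half of each $I_j$, and for $x\ge x_*$, equation (\ref{zeq}) holds with $a_0=0$. On $I_{-1}$ it holds with the smooth function $a_0=i\omega_0-\tilde f_0''/\tilde f_0$. On the first quarter of $I_j$ we have $a_1=1$, and we take
\[
a_0=-\frac{\big(2(\chi_j^+)'f_{j+1}'+(\chi_j^+)''f_{j+1}\big)e^{i\Omega t}}{f_j+\chi_j^+f_{j+1}e^{i\Omega t}},\qquad\Omega=\omega_j-\omega_{j+1},\quad|\Omega|\le3r_j^2 .
\]
On the last quarter the roles of the two modes are exchanged.

In the strip $|\Im t|\le P_j/(6r_j^2)$ we have $|e^{\pm i\Omega t}|\le e^{P_j/2}$. By (\ref{ratio}), the modulus of the denominator is there at least half that of its first term. On the two quarters, $|f^{(l)}|\le C_lr_j^l|f|$ for $f=f_j,f_{j+1}$, by (\ref{ric}) and the equation of $f$. The $l$-th derivatives of the cutoffs are $O(r_j^l)$. Hence $a_0$ is holomorphic in the strip, with $|\pa_x^la_0|\le C_lr_j^{l+2}e^{-P_j/2}$. Since $r_j^2=(32P_j)^\sigma$, Cauchy's estimate gives, for real $t$,
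\[
|\pa_x^l\pa_t^na_0|\le C_lr_j^{l+2}e^{-P_j/2}\,n!\,(CP_j^{\sigma-1})^n\le C_lr_j^{l+2}e^{-P_j/4}R^n(n!)^\sigma ,
\]
with $R$ independent of $j$ and $n$. The factor $r_j^{l+2}e^{-P_j/4}$ tends to zero for each $l$. So $a_0$ is smooth across $x_*$ and Gevrey of order $\sigma$ in $t$. The $\omega_j$ are integers, so $z$ and $a_0$ are $2\pi$-periodic.

Finally let $a_2=a_0+1$, and normalize $z$ by $\max_t\|z(t)\|=1$. We have $u=z=0$ at $x=0$, and $z=0$ near $x=1$. Integration by parts and (\ref{zeq}) give $\frac d{dt}\int uz=\int uz$ for every input. The theorem follows with $z_0=z(\cdot,0)$.
\end{proof}

Theorems \ref{main} and \ref{counter} together give a complete classification in terms of $\mu$ and $\sigma$.

\begin{corollary}\label{iff}
Fix a modulus $\mu$ and $\sigma\ge1$. Consider all systems (\ref{eq})--(\ref{bc}) in which $a_1$ has modulus $\mu$, $\min\Re a_1>0$, and $a_2,a_3$ are Gevrey of order $\sigma$ in $t$. All of them are exponentially stabilizable if and only if
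\[
\int_0^1\frac{dh}{\mu(h)}=\infty\qquad\text{or}\qquad\sigma\le2 .
\]
In that case every decay rate is achieved by a feedback (\ref{fb}).
\end{corollary}

\section{Neumann Boundary Value Problem}\label{secN}
We now replace (\ref{bc}) by
\begin{equation}\label{nbc}
(a_1u_x)(0,t)=0,\qquad u(1,t)=p(t).
\end{equation}
In the definition of $D$, and hence of a solution, $f(0)=0$ is replaced by $(a_1f')(0)=0$.

\begin{theorem}
Theorems \ref{main} and \ref{counter} and Corollary \ref{iff} hold with (\ref{nbc}) in place of (\ref{bc}). For (\ref{dec2}), the datum $u(s)\in H^1$ has to satisfy only the condition at $x=1$.
\end{theorem}

\begin{proof}
In Lemma \ref{wp} and Subsections \ref{ssK} and \ref{ssC}, replace $H_0^1$ by $H^1_*=\{w\in H^1:w(1)=0\}$ and $H^{-1}$ by its dual. Even reflection about $x=0$ identifies $L$ with the restriction to even functions of a Dirichlet operator on $(-1,1)$. So the semigroup facts used in Lemma \ref{wp} remain true. The function $\psi$ vanishes near $0$, so it lies in the new space $D$.

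Lemmas \ref{carl} and \ref{uc} use no condition at the uncontrolled end. Lemma \ref{steer} is then proved as before, with the variational adjoint solution taken in $H^1_*$. In Lemma \ref{smooth}, replace the sines by the functions $\cos((l-\frac12)\pi x)$, which form an orthogonal basis of both $L^2$ and $H^1_*$. In Lemma \ref{conv} we get $w\in H^1_*$, and $\la u_t,w\ra=\fa_t(u,w)$ still holds by (\ref{nbc}). This proves the analogue of Theorem \ref{main}.

In the proof of Theorem \ref{counter}, take $\tilde f_0=1$ near $0$. Then $a_1z_x=a_1u_x=0$ at $x=0$, so the final integration by parts is still valid. The corollary follows.
\end{proof}

\section{Remarks}\label{secR}
The proof of Lemma \ref{uc} is local in $x$. So Theorem \ref{main} remains true if $(0,1)$ is divided into finitely many intervals, on each of which one of (A), (B), (C) holds.

The kernel (\ref{k}) is less explicit than a backstepping kernel. The time $T$ and the inputs of Lemma \ref{steer} come from compactness, and we obtain no estimate of $C$ in terms of $\lambda$. The value $k(\cdot,t)$ uses the coefficients at times within $T$ of $t$, so they must be known that far in advance.

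We have not treated a time dependent $a_1$, nor the state dependent coefficient $a_2(x,t,u)$ proposed at the end of \cite{Jia}.

\begin{thebibliography}{99}
\bibitem{ASK} O. M. Aamo, A. Smyshlyaev and M. Krstic, Boundary control of the linearized Ginzburg-Landau model of vortex shedding, SIAM J. Control Optim. 43 (2005).
\bibitem{AE} G. Alessandrini and L. Escauriaza, Null-controllability of one-dimensional parabolic equations, ESAIM Control Optim. Calc. Var. 14 (2008).
\bibitem{AT} P. Auscher and P. Tchamitchian, Conjecture de Kato sur les ouverts de $\R$, Rev. Mat. Iberoamericana 8 (1992).
\bibitem{CZZ} Q. Chen, J. Zheng and G. Zhu, Exponential stabilization and continuous dependence of solutions on initial data in different norms for space-time-varying linear parabolic PDEs, arXiv:2207.00914.
\bibitem{CDS} F. Colombini, E. De Giorgi and S. Spagnolo, Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps, Ann. Scuola Norm. Sup. Pisa 6 (1979).
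\bibitem{DP} D. Del Santo and M. Prizzi, Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time, J. Math. Pures Appl. 84 (2005).
\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, On the null controllability of the one-dimensional heat equation with BV coefficients, Comput. Appl. Math. 21 (2002).
\bibitem{Fu} X. Fu, Null controllability for the parabolic equation with a complex principal part, J. Funct. Anal. 257 (2009).
\bibitem{Jia} J. Jia, Boundary feedback control of complex Ginzburg-Landau equation with a simultaneously space and time dependent coefficient, arXiv preprint, October 2006.
\bibitem{KEK} I. Karafyllis, N. Espitia and M. Krstic, Event-triggered gain scheduling of reaction-diffusion PDEs, arXiv:2005.13945.
\bibitem{Ko} V. Komornik, Rapid boundary stabilization of linear distributed systems, SIAM J. Control Optim. 35 (1997).
\bibitem{LR} J. Le Rousseau, Carleman estimates and controllability results for the one-dimensional heat equation with BV coefficients, J. Differential Equations 233 (2007).
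\bibitem{LBW} K. Lyu, U. Biccari and J.-M. Wang, Operator learning for prescribed-time stabilization of reaction-diffusion systems, arXiv:2602.23157.
\bibitem{Me} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, Math. USSR Sbornik 72 (1992).
\bibitem{MK} T. Meurer and A. Kugi, Tracking control for boundary controlled parabolic PDEs with varying parameters: combining backstepping and differential flatness, Automatica 45 (2009).
\bibitem{Pl} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, Bull. Acad. Polon. Sci. 11 (1963).
\bibitem{RZ} L. Rosier and B.-Y. Zhang, Null controllability of the complex Ginzburg-Landau equation, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009).
\bibitem{SSV} R. Schilling, R. Song and Z. Vondra\v{c}ek, Bernstein Functions: Theory and Applications, 2nd ed., De Gruyter, 2012.
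\bibitem{Sl} M. Slemrod, A note on complete controllability and stabilizability for linear control systems in Hilbert space, SIAM J. Control 12 (1974).
\bibitem{Survey} R. Vazquez, J. Auriol, F. Bribiesca-Argomedo and M. Krstic, Backstepping for partial differential equations: a survey, arXiv:2410.15146.
\end{thebibliography}

\end{document}
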